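# The Price of Resolution in Laplace-Domain Models of Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

*High-Resolution Differential Equations* (HRDEs) turn the choice of Lookahead's averaging weight $\alpha$ into a condition on Laplace poles. Passing from resolution $\mathcal O(\gamma)$ to $\mathcal O(\gamma^2)$ has been observed to tighten this condition. We determine how tight it can be made. We allow any polynomial differential operator of degree $n$ that matches one time step to resolution $\mathcal O(\gamma^r)$, and measure the worst relative error of the predicted critical weight over quadratic games. For $r\ge2$, the best possible error is $\Theta(\min\{1,r^6/n^2\})$, uniformly in both parameters. For $r=1$, it is $n^{-2n}e^{\mathcal O(n)}$, and Butterworth polynomials achieve this rate. Requiring any resolution beyond $\mathcal O(\gamma)$ thus reduces superexponential accuracy to quadratic accuracy. Moreover, the usual Taylor construction is unstable on every game from $\mathcal O(\gamma^4)$ onward, and restoring stability takes $\Theta(r^2)$ derivatives.

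## 1 Introduction

Saddle-point optimizers are often studied through differential equations. In the limit of vanishing step size $\gamma$, convergent and divergent methods share the same equation. HRDEs separate them by retaining terms up to order $\gamma^r$ (Shi et al., 2022; Chavdarova et al., 2023).

Lookahead takes $k$ gradient steps and then moves a fraction $\alpha$ of the way to the resulting point (Zhang et al., 2019; Chavdarova et al., 2021). Sanyal and Chavdarova (2025) select these hyperparameters from the Laplace poles of its HRDEs. Their $\mathcal O(\gamma)$ model gives the condition $\alpha<(k-1)/k$ on bilinear games. In their experiments, the $\mathcal O(\gamma^2)$ model is more accurate on games with a strong potential part.

The second model differs from the first in two ways: *(i)* it has higher resolution, and *(ii)* it has one more time derivative. We separate these two resources and ask:

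<p align="center"><i>With a given number of time derivatives, how does the resolution of an HRDE affect the accuracy of its pole criterion?</i></p>

**Contributions.** Let $n$ be the number of time derivatives and $r$ the resolution.

- We show that a model must have $n=\Omega(r^2)$ to be stable on even one game. Conversely, $n=\mathcal O(r^2)$ suffices to recover $\alpha<(k-1)/k$ (§3).
- Our main result is that, for $r\ge2$, the optimal relative error in the critical value of $\alpha$ is $\Theta(\min\{1,r^6/n^2\})$ (§4).
- For $r=1$, we give explicit models with error at most $(\pi^2/2n)^{2n}$, and prove this optimal up to the constant in the base (§5).

| Resolution | Derivatives needed for relative error $\varepsilon\to0$ |
|---|---|
| $\mathcal O(\gamma)$ | $(\tfrac12+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ |
| $\mathcal O(\gamma^r)$, $r\ge2$ | $\Theta(r^3/\sqrt\varepsilon)$ |

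**Related works.** The Lookahead HRDEs analyzed by Chavdarova et al. (2023), Sanyal and Chavdarova (2025), and Sanyal et al. (2026) have $r\le2$ and $n=r+1$. The last paper and Ha and Kim (2022) also study the discrete spectrum directly. Lu (2022) and Wang and Luo (2026) use a different hierarchy, which keeps one time derivative and corrects the vector field.

Two classical facts are closest to our results. First, Taylor expansion of a delay creates spurious instability (Mazanov and Tognetti, 1974; Insperger, 2015). Proposition 1 is a direct adaptation of this. Second, an A-stable approximation of the exponential with constant numerator has order at most two (Wanner et al., 1978). In our terms, every model with $r\ge2$ wrongly predicts divergence somewhere. That theorem does not quantify the error, and Theorem 3 determines its optimal size. We are not aware of earlier matching bounds in the degree and the order. The polynomials of §5 are due to Butterworth (1930).

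## 2 Preliminaries

Bold letters denote vectors and matrices. The symbols $c,C$ denote positive absolute constants, which may change between occurrences. A polynomial is *Hurwitz* if all its zeros have negative real part.

**Problem.** We consider
$$
\min_{\mathbf x}\max_{\mathbf y}\ \langle\mathbf x,\mathbf A\mathbf y\rangle+\tfrac12\langle\mathbf x,\mathbf C\mathbf x\rangle-\tfrac12\langle\mathbf y,\mathbf B\mathbf y\rangle,\qquad \mathbf B,\mathbf C\succeq0. \tag{QD}
$$
Its operator is $F(\mathbf z)=\mathbf J\mathbf z$, where $\mathbf z=(\mathbf x,\mathbf y)$ and $\mathbf J=\begin{pmatrix}\mathbf C&\mathbf A\\-\mathbf A^\intercal&\mathbf B\end{pmatrix}$. The bilinear game (BG) has $\mathbf B=\mathbf C=0$ and $\mathbf A$ invertible.

**Optimization method.** For $\gamma>0$, $k\ge2$ and $\alpha\in(0,1)$, Lookahead over gradient descent is
$$
\mathbf z_{j+1}=\mathbf\Phi\mathbf z_j,\qquad \mathbf\Phi=(1-\alpha)\mathbf I+\alpha(\mathbf I-\gamma\mathbf J)^k. \tag{LA}
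$$
The iterates tend to zero from every starting point exactly when $\alpha<\alpha^\star$, where the *critical weight* is
$$
\alpha^\star=\min_{\mu\in\mathrm{Sp}((\mathbf I-\gamma\mathbf J)^k)}\frac{2\Re(1-\mu)}{|1-\mu|^2}.
$$
The quotient is read as $0$ if $\Re\mu\ge1$. On (BG), $\alpha^\star\to(k-1)/k$ as $\gamma\to0$.

**HRDEs.** With $\mathbf z_j\approx\mathbf z(j\gamma)$, the update reads $e^{\gamma\partial_t}\mathbf z=\mathbf\Phi\mathbf z$. We replace the exponential by a real polynomial $p$:
$$
p(\gamma\partial_t)\,\mathbf z(t)=\mathbf\Phi\,\mathbf z(t). \tag{$p$-HRDE}
$$
This model has $\deg p$ time derivatives. It has *resolution* $r\ge0$ if
$$
p(w)=e^w+\mathcal O(w^{r+2}).
$$
After subtracting $\mathbf z$ and dividing by $\gamma$, it then agrees with the usual $\mathcal O(\gamma^r)$-HRDE in all terms up to order $\gamma^r$.

The usual choice is $p=e_{r+1}$, where $e_n(w)=\sum_{l\le n}w^l/l!$. The usual derivation also truncates $\mathbf\Phi$ after order $\gamma^{r+1}$, which has no effect if $k\le r+1$. Our lower bounds hold already for $k=2$, so they also cover that convention for $r\ge1$.

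**Laplace transform and stability.** The poles of ($p$-HRDE) are the numbers $s$ with $p(\gamma s)\in\mathrm{Sp}(\mathbf\Phi)$. We call the model *stable* if they all have negative real part. Equivalently, $\mathrm{Sp}(\mathbf\Phi)$ lies in the open set
$$
S_p=\{\rho\in\mathbb C:\ p-\rho\text{ is Hurwitz}\}.
$$

**Criterion error.** Let $\varepsilon(p)$ be the infimum of those $\varepsilon\in(0,1)$ such that, for every game (QD) and all $(\gamma,k,\alpha)$,
$$
\alpha<(1-\varepsilon)\alpha^\star\ \Longrightarrow\ (p\text{-HRDE})\text{ is stable}\ \Longrightarrow\ \alpha<(1+\varepsilon)\alpha^\star. \tag{Err}
$$
Put $\varepsilon(p)=1$ if there is no such $\varepsilon$. For $n\ge r+1$, define
$$
\varepsilon(n,r)=\inf\{\varepsilon(p):\ \deg p\le n,\ p\text{ has resolution }r\}.
$$
For example, $\varepsilon(e_2)=1$ and $\varepsilon(e_3)\le1/2$ (Appendix A.1). This is consistent with the improvement observed by Sanyal and Chavdarova (2025).

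## 3 General $\mathcal O(\gamma^r)$-HRDEs of Lookahead & Their Stability

Borrowing a term from multistep methods, call $p$ *zero-stable* if $(p(w)-1)/w$ is Hurwitz. A zero-stable model with $r\ge1$ recovers the bilinear criterion: for fixed $\alpha\ne(k-1)/k$ and small $\gamma$, it is stable on (BG) exactly when $\alpha<(k-1)/k$ (Appendix B.1).

**Proposition 1 (Taylor models).** *The polynomial $e_{r+1}$ is zero-stable for $r\le3$. For $r\ge4$ and every $\rho\in\mathbb C$, the polynomial $e_{r+1}-\rho$ has a zero with positive real part.*

From $\mathcal O(\gamma^4)$ onward, the Taylor model therefore has exponentially growing solutions for every game and all hyperparameters. For $k=5$, this includes the first model that retains the entire Lookahead update. Additional derivatives can repair the failure.

**Theorem 2 (Cost of stability).** *If $p$ has resolution $r\ge1$ and $S_p\neq\emptyset$, then $\deg p\ge r^2/44$. Conversely, for every $r\ge1$ there is a zero-stable polynomial of resolution $r$ and degree at most $Cr^2$.*

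Appendix B contains both proofs. Zero-stability concerns only small step sizes. We next ask for accuracy at all step sizes.

## 4 $\mathcal O(\gamma^r)$-HRDEs for (QD): The Optimal Criterion Error

**Theorem 3 (Price of resolution).** *For all $r\ge2$ and $n\ge r+1$,*
$$
c\min\Big\{1,\frac{r^6}{n^2}\Big\}\ \le\ \varepsilon(n,r)\ \le\ C\min\Big\{1,\frac{r^6}{n^2}\Big\}.
$$
*The lower bound uses only the first implication in (Err). It holds for any fixed $(\gamma,k,\alpha)$, on the scalar games $\frac a2x^2+bxy-\frac a2y^2$ with $a>0$ and $b\ge0$.*

The proof is in Appendix C.

**Interpretation.** An exact time shift has gain $|e^{iy}|=1$ at every frequency. The gain of a polynomial eventually tends to infinity. When $p$ is Hurwitz and $r\ge2$, the gain also satisfies
$$
\int_{\mathbb R}\frac{\log|p(iy)|}{y^4}\,dy=0 .
$$
It must therefore drop below one somewhere. Each such drop gives a game on which Lookahead converges while the model does not. Higher resolution imposes further moment conditions and forces a deeper drop. Theorem 3 shows that its optimal depth is of order $r^6/n^2$.

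## 5 $\mathcal O(\gamma)$-HRDEs & the Butterworth Model

At resolution $r=1$, the moment condition above is absent. For $n\ge2$, define
$$
b_n(w)=\prod_{j=1}^n\Big(1+\sigma\, e^{i\pi(2j-n-1)/(2n)}\,w\Big),\qquad \sigma=\sin\frac{\pi}{2n}. \tag{BW}
$$
These polynomials have resolution $1$ and satisfy $|b_n(iy)|^2=1+(\sigma y)^{2n}$.

**Theorem 4 (Superexponential accuracy).** *The $b_n$-HRDE is stable whenever $\alpha<\alpha^\star$. For $n\ge5$,*
$$
\frac15\,(9n)^{-2n}\ \le\ \varepsilon(n,0)\ \le\ \varepsilon(n,1)\ \le\ \varepsilon(b_n)\ \le\ \frac13\Big(\pi\sin\frac\pi{2n}\Big)^{2n}.
$$

The proof is in Appendix D.

**Interpretation.** Since $b_2=e_2$, the familiar $\mathcal O(\gamma)$-HRDE belongs to both the Taylor family and the Butterworth family. The families separate at the next degree, where the coefficient of $w^3$ is $1/6$ in $e_3$ and $1/8$ in $b_3$. With ten derivatives, the Taylor model is unstable on every game. The Butterworth model of the same degree locates $\alpha^\star$ with relative error below $3\cdot10^{-7}$, for every quadratic game, step size and $k$.

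## 6 Discussion

Resolution and accuracy of the pole criterion are competing requirements. For hyperparameter selection, a large budget of derivatives is best spent on flattening the gain at resolution $\mathcal O(\gamma)$. At resolution $\mathcal O(\gamma^r)$, stability costs $\Theta(r^2)$ derivatives, and a small fixed criterion error costs $\Theta(r^3)$.

Theorem 3 gives sharp orders of growth, but the constants in its proof are far from practical. The lower bounds concern the form ($p$-HRDE). They do not cover corrected vector fields or models with derivatives on the right-hand side. The upper bounds use only the spectrum of $\mathbf\Phi$, so they apply to Lookahead over any base optimizer with a linear one-step update.

## A Additional Preliminaries

### A.1 Stability regions

For $\eta>0$, let $D_\eta$ be the open disc with center $1-\eta$ and radius $\eta$. These discs increase with $\eta$, and $D_1$ is the unit disc. Expanding the square gives
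$$
\rho\in D_\eta\iff|\rho-1|^2<2\eta\,\Re(1-\rho)\iff|\rho|^2-1<(1-1/\eta)|\rho-1|^2. \tag{1}
$$

**Lemma 5.** *Let $p$ be a nonconstant real polynomial and $D$ an open disc.*

*(a) Condition (Err) is equivalent to $D_{1-\varepsilon}\subset S_p\subset D_{1+\varepsilon}$, each implication corresponding to one inclusion. This remains true if $(\gamma,k,\alpha)$ is fixed and only the scalar games of Theorem 3 are used.*

*(b) If $p(i\mathbb R)$ misses $D$ and $D$ meets $S_p$, then $D\subset S_p$.*

*(c) If $p(iy_1)=p(iy_2)$ with $y_1<y_2$, and $p(iy)\in\overline D$ for $y\in[y_1,y_2]$, then $S_p\subset D$.*

*Proof.* (a) By (1), $\mathrm{Sp}(\mathbf\Phi)\subset D_\eta$ exactly when $\alpha<\eta\alpha^\star$. So the inclusions imply (Err).

Conversely, given $\rho\in\mathbb C$, choose a $k$-th root $\nu$ of $1+(\rho-1)/\alpha$ with $\Re\nu\le0$. One exists because the roots sum to zero. The scalar game with $a=(1-\Re\nu)/\gamma$ and $b=|\Im\nu|/\gamma$ has $\mathrm{Sp}(\mathbf\Phi)=\{\rho,\bar\rho\}$. Since $S_p$ and $D_\eta$ are invariant under conjugation, the inclusions follow.

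(b) The zeros of $p-\rho$ vary continuously with $\rho\in D$ and never meet the imaginary axis.

(c) If $\rho\in S_p$, then $\arg(p(iy)-\rho)$ is strictly increasing in $y$. The closed curve $p(i[y_1,y_2])$ thus has positive winding number about $\rho$, which forces $\rho\in\overline D$. As $S_p$ is open, $S_p\subset D$. ∎

**The examples of §2.** The polynomial $e_2-\rho$ is Hurwitz for every real $\rho<1$, so $\varepsilon(e_2)=1$. The polynomial $e_3$ is Hurwitz, and $e_3(iy)\in\partial D_{\eta(y)}$ with $\eta(y)=1-y^2/12+y^4/36\ge15/16$. Also $e_3(\pm i\sqrt6)=-2$, and $\eta(y)\le3/2$ for $y^2\le6$. Lemma 5 gives $D_{15/16}\subset S_{e_3}\subset D_{3/2}$.

### A.2 Zeros of Hurwitz approximations

The bound on $\sum|a_j|^2$ below is the classical argument of Szász (1943).

**Lemma 6.** *Let $h(w)=\prod_j(1+a_jw)$ be real and Hurwitz, with $h(w)=e^w+\mathcal O(w^{m+1})$ and $m\ge2$. Put $R=1/\max_j|a_j|$. Then*
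$$
\sum_ja_j=1,\qquad\sum_ja_j^l=0\quad(2\le l\le m),\qquad\sum_j|a_j|^2\le\frac2R,\qquad R\ge\frac{\lfloor m/2\rfloor+1}{2e}.
$$

*Proof.* The identities follow by expanding $\log h$. Since $\Re a_j>0$ and $\Re\sum a_j^2=0$,
$$
\sum|a_j|^2=2\sum(\Re a_j)^2\le\frac2R\sum\Re a_j=\frac2R .
$$
Put $q=\lfloor m/2\rfloor+1$. The even polynomial
$$
Q(y)=h(iy)h(-iy)-1=\prod_j(1+a_j^2y^2)-1 \tag{2}
$$
is $\mathcal O(y^{2q})$, and its coefficient of $y^{2l}$ has modulus at most $(2/R)^l/l!$. It equals $-1$ at a point of modulus $R$. If $2eR<q$, we obtain the contradiction
$$
1\le\sum_{l\ge q}\frac{(2R)^l}{l!}\le\Big(\frac{2R}q\Big)^q\sum_{l\ge q}\frac{q^l}{l!}\le\Big(\frac{2eR}{q}\Big)^q<1. \qquad∎
$$

### A.3 Butterworth polynomials

Write (BW) as $\prod_j(1+a_jw)$. The $a_j$ have positive real part and are closed under conjugation, so $b_n$ is real and Hurwitz. The numbers $-a_j^2/\sigma^2$ are the $n$-th roots of $-1$, which gives $|b_n(iy)|^2=1+(\sigma y)^{2n}$. The maximum principle for $1/b_n$ yields
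$$
|b_n(w)|\ge1\qquad(\Re w\ge0). \tag{3}
$$
Summing a geometric progression gives
$$
\sum_ja_j^l=\sigma^l\,\frac{\sin(l\pi/2)}{\sin(l\pi/2n)}\qquad(2n\nmid l). \tag{4}
$$
In particular,
$$
\log b_n(w)=w+\sum_{l\ge3}\beta_lw^l,\qquad|\beta_l|\le\frac nl\Big(\frac\pi{2n}\Big)^l. \tag{5}
$$

## B Stability of $\mathcal O(\gamma^r)$-HRDEs

### B.1 Zero-stability & proof of Proposition 1

On (BG), the eigenvalues of $\mathbf\Phi$ are $\rho=1-\alpha+\alpha(1\pm i\theta)^k$, where $\theta/\gamma$ is a singular value of $\mathbf A$. Let $p$ be zero-stable with $r\ge1$. As $\gamma\to0$, all but one of the zeros of $p-\rho$ approach zeros of $(p(w)-1)/w$. The remaining zero is $\log\rho+\mathcal O(\theta^3)$, with real part $\frac12\alpha k(\alpha k-k+1)\theta^2+\mathcal O(\theta^3)$. This proves the claim at the start of §3.

**Proof of Proposition 1.** For $r=0,1,2,3$, the polynomial $(e_{r+1}-1)/w$ is proportional to $1$, $w+2$, $w^2+3w+6$ and $w^3+4w^2+12w+24$, respectively. Each satisfies the Routh–Hurwitz criterion.

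Since $e_n'=e_{n-1}$, the Gauss–Lucas theorem reduces the second claim to $f=e_5-\rho$. Suppose all zeros of $f$ have nonpositive real part. They sum to $-5$, so at least one is off the imaginary axis. Put $f^*(w)=\overline{f(-\bar w)}$. Comparing linear factors gives $|f|\neq|f^*|$ off that axis. Hence the quintic
$$
\frac{f(iy)-f^*(iy)}{2i}=y\Big(1-\frac{y^2}6+\frac{y^4}{120}\Big)-\Im\rho
$$
has five real zeros. The bracket is positive on $\mathbb R$, so all five have the sign of $\Im\rho$. Their sum is zero, so they all vanish. This is impossible, because the coefficient of $y$ is $1$. ∎

### B.2 Proof of Theorem 2

**Lower bound.** We may assume $r\ge2$. If $p-\rho$ is Hurwitz, then so is $h=p'$. Apply Lemma 6 to $h$ with $m=r$. The points $Ra_j$ lie in the half-disc $\{|\xi|\le1,\ \Re\xi\ge0\}$.

The extragradient polynomial $\psi(\xi)=1-\xi+\xi^2$ has modulus at most one there. Indeed, on the boundary we have $|\psi(iy)|^2=1-y^2+y^4$ and $|\psi(e^{i\theta})|=|2\cos\theta-1|$. With $N=\lfloor r/2\rfloor$ and $d=\deg h$, the power-sum identities give
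$$
-d\le\sum_j\psi(Ra_j)^N=d-NR .
$$
Thus $d\ge N(N+1)/(4e)\ge(r^2-1)/(16e)$, and $\deg p=d+1\ge r^2/44$.

**Upper bound.** Put $m=r+1$. We first build an equal-weight quadrature by a topological argument, in the spirit of Bondarenko et al. (2013) and Kane (2015). Let
$$
K_M(\theta)=\sum_{|l|<M}\Big(1-\frac{|l|}M\Big)e^{il\theta}=\frac{\sin^2(M\theta/2)}{M\sin^2(\theta/2)},\qquad\omega=\frac1{m+1}\sum_{M=m}^{2m}K_M .
$$
For $|l|\le m$, the Fourier coefficients of $\omega$ are $1-\tau|l|$, with some $\tau>0$. The inequality $|\sin\frac\theta2|\le|\sin\frac{M\theta}2|+|\sin\frac{(M+1)\theta}2|$ gives $K_M+K_{M+1}\ge1/(4m)$ for $M<2m$. Hence $\omega\ge1/(16m)$.

The kernel $V=2K_{2m}-K_m$ has Fourier coefficients $1$ for $|l|\le m$. Bernstein's inequality in $L^1$ gives $\int_0^{2\pi}|V'|\le12\pi m$.

Let $d=302m^2$. Let $\mathcal F$ be the compact convex set of real even trigonometric polynomials of degree below $2m$, with mean zero and supremum norm at most $6\pi m$. For $f\in\mathcal F$, the function $(\omega-f/d)/2\pi$ is a strictly positive probability density on $[0,2\pi]$. Let $\theta_1,\dots,\theta_d$ be its quantiles at the levels $(j-\frac12)/d$, and put
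$$
\Delta=\sum_j\delta_{\theta_j}-\big(d\,\omega(\theta)-f(\theta)\big)\frac{\mathrm d\theta}{2\pi}.
$$
This measure is symmetric under $\theta\mapsto2\pi-\theta$ and has mass zero. Its distribution function is bounded by $1/2$ in modulus. Integration by parts shows that $V*\Delta\in\mathcal F$.

The map $f\mapsto V*\Delta$ is continuous, so Brouwer's theorem gives a fixed point. Comparing Fourier coefficients at that point gives
$$
\sum_je^{il\theta_j}=d(1-\tau l)\qquad(0\le l\le m).
$$
The right side is affine in $l$. Therefore the numbers $a_j=(1-e^{i\theta_j})/(d\tau)$ satisfy $\sum a_j=1$ and $\sum a_j^l=0$ for $2\le l\le m$. They have positive real part and are closed under conjugation. So $h=\prod_j(1+a_jw)$ is real and Hurwitz, and $h=e^w+\mathcal O(w^{m+1})$.

Since $|h(w)|\ne|h(-w)|$ off the imaginary axis, all zeros of $g(w)=(h(w)-h(-w))/w$ lie on that axis. Also $g(0)=2$. For small $t>0$, let $h_t$ be $h$ plus the degree-$m$ Taylor polynomial of $h(w)\big(g(w)/g(w+t)-1\big)$. Then $h_t$ has degree $d$ and tends to $h$ as $t\to0$, so it is Hurwitz for small $t$. Define
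$$
p(2w)=1+w\,h_t(w)\,g(w+t).
$$
This polynomial is zero-stable and has degree at most $2d$. Finally, $p(2w)=1+wh(w)g(w)+\mathcal O(w^{m+1})=e^{2w}+\mathcal O(w^{m+1})$. ∎

## C Proof of Theorem 3

Throughout, $m=r+1\ge3$.

### C.1 Lower bound

If $D_{1-\varepsilon}\subset S_p$ and $\varepsilon\le1/4$, then $S_p$ contains the disc $|\rho|<1-2\varepsilon$. So $p$ is Hurwitz and $|p(iy)|\ge1-2\varepsilon\ge e^{-3\varepsilon}$. By Lemma 5(a), it suffices to prove the following.

**Proposition 7.** *There are absolute constants $c,\delta_0>0$ with the following property. Let $p$ be real and Hurwitz of degree $n$, with $p=e^w+\mathcal O(w^{m+1})$ and $m\ge3$. If $|p(iy)|\ge e^{-\delta}$ on $\mathbb R$ and $0<\delta\le\delta_0$, then $n\ge cm^3/\sqrt\delta$.*

*Proof.* Put
$$
u(y)=\log|p(iy)|,\qquad U(v)=u(1/v),\qquad\Lambda(x)=\log p(x)\quad(x>0).
$$
Write $u_-$ and $U_-$ for the negative parts, which are at most $\delta$. Let $a_j$, $R$ and $Q$ be as in Lemma 6 and (2), applied to $p$. That lemma gives $R\ge1/e$ and $R>m/12$.

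**Step 1: moment identities.** The Poisson formula, applied to each factor of $p$, gives
$$
\frac{\Lambda(x)}x=\frac1\pi\int_{\mathbb R}\frac{u(y)}{x^2+y^2}\,dy=\frac1\pi\int_{\mathbb R}\frac{U(v)}{1+x^2v^2}\,dv. \tag{6}
$$
The function $U$ is locally integrable and is $\mathcal O(|v|^{-m-1})$ at infinity. As $x\to0$, the left side is $1+\mathcal O(x^m)$. Expanding the kernel in powers of $x^2$ and using dominated convergence, we obtain
$$
\frac1\pi\int_{\mathbb R}U(v)\Pi(v)\,dv=\Pi(0)\quad\text{for every even polynomial }\Pi\text{ of degree at most }m-1. \tag{7}
$$
The choice $\Pi=v^2$ gives $\int u(y)y^{-4}\,dy=0$. Hence
$$
\kappa:=\int_{\mathbb R}\frac{|u(y)|}{y^4}\,dy=2\int_{\mathbb R}\frac{u_-(y)}{y^4}\,dy\in(0,\infty). \tag{8}
$$

**Step 2: a complex bound that is linear in $\kappa$.** The function $u=\frac12\sum_j\log(1+a_j^2y^2)$ extends analytically to $|y|<R$. Put $W(y)=\int_0^yu(t)t^{-4}\,dt$. Lemma 6 gives $\sum_j|a_j|^{2l}\le2R^{1-2l}$, so on the closed disc
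$$
|W|\le R^{-2}\sum_{l\ge2}\frac1{l(2l-3)}\le8 .
$$
On the real diameter we also have $|W|\le\kappa$. Define $\ell\ge0$ by $8e^{-\ell}=\min\{\kappa,8\}$.

In either half-disc, the harmonic measure of the arc at $y$ is $\frac2\pi\big|\arg\frac{R+y}{R-y}\big|\le\frac{4|y|}{\pi R}$. The maximum principle for $\log|W|$ therefore gives
$$
|W(y)|\le8e^{-\ell}\exp\Big(\frac{4\ell|y|}{\pi R}\Big)\qquad(|y|<R). \tag{9}
$$

We now bound $\ell$. By (9), $|W|\le8e^{-\ell/3}$ on $|y|\le R/2$. Cauchy's estimate gives $|u|=|y^4W'|\le R^3e^{-\ell/3}/8$ on $|y|\le R/4$. There we also have $|u|\le\sum_j|a_jy|^2\le R$. Hence
$$
|Q|=|e^{2u}-1|\le2|u|e^{2|u|}\le e^{5R-\ell/3}\qquad(|y|\le R/4).
$$
By (2) and Lemma 6, $|Q|\le e^{32R}$ on $|y|=4R$, and $Q=-1$ somewhere on $|y|=R$. Hadamard's three-circle theorem gives $1\le e^{37R-\ell/3}$, so $\ell\le111R$. Substituting in (9),
$$
|W(y)|\le\kappa\,e^{142|y|}\qquad(|y|<R). \tag{10}
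$$

**Step 3: the gain is flat up to frequencies of order $m$.** We have $W=\mathcal O(y^{m-2})$. By (10) and the Schwarz lemma,
$$
|W(y)|\le\kappa e^{12m}(12|y|/m)^{m-2}\qquad(|y|\le m/12).
$$
Apply Cauchy's estimate on the circle with center $y$ and radius $|y|$, and use $m\le3(m-2)$. With $C_1=24e^{36}$, this gives
$$
|u(y)|\le\kappa|y|^3(C_1|y|/m)^{m-2}\qquad(|y|\le m/24). \tag{11}
$$
Put $y_0=m/(8C_1)$. By (11), $\int_{|y|\le y_0}|u|y^{-4}\,dy\le\kappa/4$. So (8) implies $\kappa\le\kappa/2+4\delta/(3y_0^3)$, that is, $\kappa\le8\delta/(3y_0^3)$. Substituting back into (11), and using $u_-\le\delta$ for $|y|>y_0$, we get
$$
u_-(y)\le\delta\min\{1,|y/y_0|^{m+1}\}\qquad(y\in\mathbb R). \tag{12}
$$

**Step 4: a localized test polynomial.** Let $N$ be the largest odd integer with $4N\le m+1$. Then $N\ge m/12$. With $T_N$ the Chebyshev polynomial, set
$$
P(v)=\Big(\frac{T_N(t)}{Nt}\Big)^4,\qquad t=\frac{y_0v}2 .
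$$
This is an even nonnegative polynomial of degree at most $m-3$, with $P(0)=1$. It satisfies
$$
P\le\min\{1,(Nt)^{-4}\}\quad(|t|\le1),\qquad P\le N^{-4}(2t)^{4N-4}\quad(|t|\ge1).
$$
By (12), $U_-\le\delta\min\{1,|2t|^{-m-1}\}$. Therefore
$$
\int U_-\,dv\le\frac{3\delta}{y_0}\le C\delta,\qquad
\int U_-v^2P\,dv\le\delta\Big(\frac2{y_0}\Big)^3\Big(\frac8{3N^3}+\frac1{8N^4}\Big)\le\frac{C\delta}{m^6}. \tag{13}
$$

For $x\ge y_0$, take $\Pi=(1-x^2v^2)P$. Then
$$
0\le\frac1{1+x^2v^2}-\Pi(v)\le1+x^2v^2P(v).
$$
The first inequality holds because $P\le1$ for $|v|\le1/x$, and $\Pi\le0$ elsewhere. Subtracting (7) from (6) and using (13) gives the lower bound below. The choice $\Pi=1$ gives the upper bound:
$$
1-C\delta-\frac{C\delta x^2}{m^6}\ \le\ \frac{\Lambda(x)}x\ \le\ 1+C\delta. \tag{14}
$$

**Step 5: comparison with polynomial growth.** Take $x=cm^3/\sqrt\delta$. Choose first $c$ and then $\delta_0$ small enough that $x\ge y_0$ and that (14) gives $\Lambda(2x)\ge1.8x$ and $\Lambda(x)\le1.1x$. Since $\Re a_j>0$, we have $|1+2a_jx|\le2|1+a_jx|$. Thus
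$$
0.7x\le\Lambda(2x)-\Lambda(x)\le n\log2,
$$
and $n\ge x$. ∎

### C.2 Upper bound

Put
$$
d=\lfloor n/2\rfloor,\qquad L=12m,\qquad\delta=\frac{3(Lm)^3}{d^2}\le\frac{Cr^6}{n^2}.
$$
Since $\varepsilon(n,r)\le1$, we may assume $\delta\le1/100$. We construct $p$ of resolution $r$ and degree at most $2d$, with $\varepsilon(p)\le13\delta$.

Let $b=b_d$. Our assumption implies $\pi Lm/(2d)\le1/2$, so (5) gives
$$
\sum_{l\ge3}|\beta_l|(Lm)^l\le\delta. \tag{15}
$$
In particular, $|\log b(w)-w|\le\delta$ for $|w|\le Lm$.

**Step 1: correcting the Taylor coefficients of $b$.** Use the variable
$$
\zeta=\frac w{w+L},\qquad w=\frac{L\zeta}{1-\zeta}.
$$
We have $|\zeta|\le1$ when $\Re w\ge0$. Let $\mathcal P$ be the space of real polynomials in $\zeta$ of degree at most $m$, normed by the sum of the absolute values of the coefficients. Write $[f]\in\mathcal P$ for the Taylor polynomial of $f$ at $\zeta=0$. Then $\|[f_1f_2]\|\le\|[f_1]\|\,\|[f_2]\|$ and $\|[w]\|=Lm$. By (15),
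$$
g_0:=[e^w/b]-1\quad\text{satisfies}\quad\|g_0\|\le e^\delta-1\le2\delta .
$$

For $g\in\mathcal P$, let $\mathcal Tg\in\mathcal P$ be the polynomial part of the Laurent series of $bg$ in $|\zeta|>1$. Subtracting it removes the pole at $\zeta=\infty$, which corresponds to $w=-L$. Hence $bg-\mathcal Tg$ is a real polynomial in $w$ of degree at most $d$.

On $|\zeta|=2$ we have $|w|\le2L$ and $\Re w\le-2L/3$, so $|b|\le2e^{-8m}$. On $|\zeta|\le1/4$ we have $|w|\le L/3$, so $|1/b|\le2e^{4m}$. Cauchy's estimates give
$$
\|\mathcal Tg\|\le4(2e^{-8})^m\|g\|,\qquad\|[1/b]\|\le3(4e^4)^m .
$$
The linear map $g\mapsto[\mathcal Tg/b]$ therefore has norm at most $12(8e^{-4})^m\le1/2$. So the equation
$$
g=g_0+[\mathcal Tg/b]
$$
has a solution $g\in\mathcal P$, with $\|g\|\le4\delta$ and $\|\mathcal Tg\|\le\delta$.

Define $h=b+bg-\mathcal Tg$, a real polynomial in $w$ of degree at most $d$. The equation for $g$ says that $[h/b]=[e^w/b]$. Together with (3), this gives
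$$
h(w)=e^w+\mathcal O(w^{m+1}),\qquad|h/b-1|\le5\delta\quad(\Re w\ge0). \tag{16}
$$
In particular, $h$ is Hurwitz and $|h(iy)|^2\ge\eta:=1-10\delta$ on $\mathbb R$.

**Step 2: converting gain error into relative error in $\alpha$.** Define
$$
p(2w)=1+h(w)^2-h(w)h(-w).
$$
By (16), $p$ has resolution $r$. If $h(iy)=He^{i\phi}$ with $H>0$, then
$$
p(2iy)=1+H^2(e^{2i\phi}-1)\in\partial D_{H^2}. \tag{17}
$$
Thus $p(i\mathbb R)$ misses $D_\eta$. At the center of that disc,
$$
p(2w)-(1-\eta)=h(w)^2\big(1-\chi(w)\big),\qquad\chi(w)=\frac{h(w)h(-w)-\eta}{h(w)^2}.
$$
The function $\chi$ is bounded and analytic on $\Re w\ge0$, and $|\chi(iy)|=1-\eta/H^2<1$. By the maximum principle, $|\chi|<1$ throughout this half-plane. So $1-\eta\in S_p$, and Lemma 5(b) gives $D_{1-10\delta}\subset S_p$.

For $0\le y\le4$, (15) and (16) give $|h(iy)e^{-iy}-1|\le e^{6\delta}-1<0.1$. Hence $H^2\le e^{12\delta}\le1+13\delta$ on this interval. Also $\Im h(2i)>0>\Im h(4i)$, so $h(iy_1)$ is real for some $y_1\in(2,4)$. By (17), $p(2iy_1)=1=p(0)$, and the curve between these points lies in $\overline{D_{1+13\delta}}$. Lemma 5(c) gives $S_p\subset D_{1+13\delta}$. Therefore $\varepsilon(p)\le13\delta$. ∎

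## D Proof of Theorem 4

### D.1 Upper bound

By (3), $D_1\subset S_{b_n}$, which proves the first assertion.

Let $n\ge5$, so that $\pi\sigma<1$. Put $\phi(y)=\arg b_n(iy)$, with $\phi(0)=0$. For $0\le y\le\pi$, formula (4) gives
$$
\phi'(y)=\sum_{j\ge0}\frac{\sigma(\sigma y)^{2j}}{\sin\frac{(2j+1)\pi}{2n}}
=\frac1{1+(\sigma y)^{2n}}\sum_{j=0}^{n-1}\frac{\sigma(\sigma y)^{2j}}{\sin\frac{(2j+1)\pi}{2n}}
\ge\frac{1+(\sigma y)^{2n-2}}{1+(\sigma y)^{2n}}\ge1 .
$$
The second equality holds because the sine changes sign under $j\mapsto j+n$. The first inequality keeps only the first and last terms. Hence $\phi(y_1)=\pi$ for some $y_1\le\pi$, and $b_n(iy_1)=b_n(-iy_1)$.

For $|y|\le y_1$ and $\rho=b_n(iy)$, we have $|\rho|\ge1$. Thus $|\rho-1|^2\ge4\sin^2(\phi/2)\ge4y^2/\pi^2$, and
$$
|\rho|^2-1=(\sigma y)^{2n}\le\beta|\rho-1|^2,\qquad\beta=\tfrac14(\pi\sigma)^{2n}\le\tfrac14 .
$$
By (1), this closed curve lies in the closure of $D_{1/(1-\beta)}$. Lemma 5 gives $\varepsilon(b_n)\le\beta/(1-\beta)\le\frac13(\pi\sigma)^{2n}$.

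### D.2 Lower bound

Suppose $\deg p\le n$ and $D_{1-\varepsilon}\subset S_p\subset D_{1+\varepsilon}$. We may assume $\varepsilon\le1/4$. Then $p$ is Hurwitz; write its zeros as $-x_j+iy_j$ with $x_j>0$. Put
$$
Q(y)=p(iy)p(-iy)-1,\qquad E=\{y\in\mathbb R:\ |Q(y)|\le5\varepsilon\}.
$$
The boundary of $S_p$ meets every ray from the origin and lies in the annulus $\big||\rho|-1\big|\le2\varepsilon$. By continuity of zeros, it is contained in $p(i\mathbb R)$. Hence $\arg p(iy)$ takes every value modulo $2\pi$ on $E$. Integrating its derivative over $E$ gives
$$
2\pi\le\sum_j\int_E\frac{x_j}{x_j^2+(y-y_j)^2}\,dy. \tag{18}
$$

We bound each term by the standard interpolation argument for Remez-type inequalities. Fix $j$ and $t\ge x_j$, and let $\ell$ be the measure of $E\cap[y_j-t,y_j+t]$. If $\ell>0$, this compact set contains points $\xi_0,\dots,\xi_{2n}$ with $|\xi_a-\xi_b|\ge|a-b|\ell/(2n)$. All lie within distance $2t$ of $y_j+ix_j$, where $Q=-1$. Lagrange interpolation gives
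$$
1\le5\varepsilon\Big(\frac{4nt}\ell\Big)^{2n}\sum_{a=0}^{2n}\frac1{a!\,(2n-a)!}\le5\varepsilon\Big(\frac{4et}\ell\Big)^{2n}.
$$
Thus $\ell\le\lambda t$, where $\lambda=4e(5\varepsilon)^{1/(2n)}$.

In the $j$-th integral of (18), the range $|y-y_j|\le x_j$ contributes at most $\lambda$. For each integer $a\ge0$, the range $2^ax_j\le|y-y_j|\le2^{a+1}x_j$ contributes at most $2^{1-a}\lambda$. Each integral is therefore at most $5\lambda$. It follows that $2\pi\le5n\lambda$, and
$$
\varepsilon\ge\frac15\Big(\frac{\pi}{10en}\Big)^{2n}\ge\frac15\,(9n)^{-2n}. \qquad∎
$$
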